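\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\De}{\mathscr{D}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Lemp}{\mathcal{L}_{\mathrm{lat}}}
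\newcommand{\Lpop}{\mathcal{L}_{\mathrm{lat}}^{\mathrm{pop}}}
\newcommand{\est}{(\widehat{\En},\widehat{\De},\widehat{\A})}
\allowdisplaybreaks

\title{Minimax Generalization and Forecasting Rates\\ for Latent Autoencoders with Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent autoencoder (LAE) represents a nonlinear system by an encoder, a stable matrix and a decoder, so that Kalman filtering can be run in learned coordinates. For $N$ training pairs from an $n$-dimensional manifold in $\R^D$ with noise variance $\sigma^2$, Tong, Wang and Yan bounded the population loss of the LAE by a term of order $D^2\log^2D\,N^{-2/(n+2)}\log^4N$ plus a multiple, larger than two, of $\sigma^2$. In this work we determine the optimal bound. Minimizing the same empirical loss over a regularized class of ReLU networks gives population loss at most $\sigma^2+Cr_N$, where $r_N=N^{-2/\max\{n,2\}}+(\sigma^2/N)^{2/(n+2)}$. The bound has no logarithmic factor, does not involve $D$, and needs only a second moment of the noise. A matching lower bound holds for all estimators, even if the manifold and the latent matrix are known. We also determine, for $n\ge2$ and up to logarithmic factors, the minimax squared error of $k$-step forecasts when the dynamics do not concentrate the sampling law. It equals $\min\{1,k^2r_N\}$, although the iterates of the system are uniformly Lipschitz.
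\end{abstract}

\noindent\textbf{Key words.} Data assimilation; latent space; Koopman autoencoder; minimax rate.

\noindent\textbf{MSC codes.} 68T07, 62G08, 62C20, 37M10.

\section{Introduction}

Data assimilation estimates the state of a dynamical system by alternating model forecasts with corrections from observations. The ensemble Kalman filter (EnKF) \cite{Evensen} does this at a cost that is affordable in high dimension, but its update is derived for linear models. One remedy is to learn coordinates in which the dynamics become linear, as Koopman autoencoders do \cite{Lusch,Azencot}. Tong, Wang and Yan \cite{TWY} recently built a filter on this idea. Its forecast model is a \emph{latent autoencoder} (LAE), trained with a reconstruction loss, a prediction loss and a latent consistency loss.

The main theorem of \cite{TWY} concerns the generalization error of this model. Suppose that the states lie on an $n$-dimensional manifold in $\R^D$, that a chart with bi-Lipschitz constant $C_\varphi$ linearizes the dynamics, and that $N$ independent transitions are observed with noise of total variance $\sigma^2$. The theorem states that, for each $C_1>1$, the empirical minimizer has expected population loss at most
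\begin{equation}\label{eq:old}
C_0\,D^2\log^2D\;N^{-\frac{2}{n+2}}\log^4N+C_1(1+C_1^2C_\varphi^2)\,\sigma^2 .
\end{equation}
The proof adapts the covering argument of Liu, Havrilla, Lai and Liao for chart autoencoders \cite{LHLL}. The recent bounds of Yan, Lai and Liao for denoising autoencoders \cite{YLL} have the same dependence on $N$ and are also at least quadratic in $D$. The estimate \eqref{eq:old} does not come with a lower bound. It also does not show that the learned model converges to the true dynamics, since its second term exceeds the prediction error $\sigma^2$ of the true map.

Several other lines of work bear on these questions. In scalar Lipschitz regression, the optimal squared error is $N^{-2/(n+2)}$ at a fixed noise level \cite{Stone}. DeVore, Nowak, Parhi, Petrova and Siegel \cite{DNPPS} determined how such rates pass to the noiseless ones as $\sigma\to0$. Our one-step rate has the form they found. Here, however, the domain is unknown, the design is arbitrary, and the estimator must factor through a matrix while also reconstructing its input. For ReLU networks, Fan, Gu and Zhou \cite{FGZ} studied the effect of heavy-tailed noise on least squares and discussed Lipschitz constraints as a remedy. For neural Koopman models, the bounds of \cite{Scaling} are proved for a given space of observables. Error growth in iterated forecasts is analyzed in \cite{BerryDas}, and single-step and multi-step training are compared for linear systems in \cite{Somalwar}. Colbrook, Mezi\'c and Stepanenko \cite{CMS} proved that Koopman spectra cannot be computed by a single convergent algorithm over broad classes of maps. Our forecasting lower bound is quantitative, and it concerns systems that are exactly linearizable.

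In this paper we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\sigma^2+C\,r_N,\qquad r_N:=N^{-2/\bar n}+\Bigl(\frac{\sigma^2}{N}\Bigr)^{\frac{2}{n+2}},\qquad \bar n:=\max\{n,2\},
\end{equation}
with $C$ independent of $D$, and we show that \eqref{eq:new} is optimal up to the value of $C$. Written in the form of \eqref{eq:old}, our bound is $C_0N^{-2/\bar n}+C_1\sigma^2$. The exponent is thus better in every dimension, the noise coefficient is smaller, and the factors $D^2\log^2D$ and $\log^4N$ are gone. We keep the data model and the loss of \cite{TWY}. What we change is the hypothesis class, which we control by regularity in place of parameter counts. For the exponent $2/\bar n$, Lipschitz bounds on the encoder and decoder are enough, whatever the architecture.

A filter applies the learned matrix repeatedly, so we also study $k$-step forecasts. The trained LAE has squared error $O(k^2r_N)$. One might expect a better method to exist, because the chart is used only at the two ends of a forecast and the matrix has only $n^2$ entries. We prove that none does, up to logarithmic factors. The proof hides a small change of the latent matrix in the parities of local perturbations of the chart.

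Section~\ref{s2} describes the learning problem, and Section~\ref{s3} introduces the hypothesis class. Section~\ref{s4} states and discusses the theorems, and Section~\ref{s5} concludes. The proofs are in the appendices.

\section{Learning the Forecast Model}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $B(\x,h)$ for a closed ball, and $\Lip(f)$ for the Lipschitz constant in Euclidean norms. A map is $K$-bi-Lipschitz if it and its inverse are $K$-Lipschitz. The image of a measure $\mu$ under $f$ is $f_\#\mu$. Hats mark estimators, and tildes mark the approximating networks used in the proofs.

\subsection{Problem formulation}

The states lie in a set $\M\subset\R^D$ and evolve under an unknown map $\F:\M\to\M$. The training set $\mathcal S$ consists of the pairs
\[
(\x_i,\x_i^+),\qquad \x_i^+=\F(\x_i)+\w_i,\qquad i=1,\dots,N,
\]
where $\x_i$ has an unknown law $\mu$ on $\M$ and $\w_i$ is the model noise. We put $\|f\|_\mu^2=\int\|f\|^2d\mu$ and $\|f\|_N^2=N^{-1}\sum_i\|f(\x_i)\|^2$. The norm $\|\cdot\|_N$ and its inner product are also applied to arrays such as $\w=(\w_i)_{i\le N}$.

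\subsection{Latent autoencoder}

An LAE consists of an encoder $\En:\R^D\to\R^n$, a decoder $\De:\R^n\to\R^D$ and a matrix $\A\in\R^{n\times n}$. Its one-step predictor is $\G=\De\circ\A\circ\En$. With all weights equal to one, the objective of \cite{TWY} is
\begin{equation}\label{eq:loss}
\begin{split}
\Lemp(\En,\De,\A)=\frac1N\sum_{i=1}^N\Bigl(&\|\G(\x_i)-\x_i^+\|^2+\|\De(\En(\x_i))-\x_i\|^2\\
&+\|\A\En(\x_i)-\En(\x_i^+)\|^2\Bigr)+(\|\A\|-1)_+^2 .
\end{split}
\end{equation}
The population loss $\Lpop$ is obtained by replacing the average with an expectation over a new pair. The three terms have noise-free residuals
\[
\g_1=\G-\F,\qquad \g_2=\De\circ\En-\id,\qquad \g_3=\A\En-\En\circ\F ,
\]
which are functions on $\M$.

\section{Regularized Latent Autoencoders}\label{s3}

\subsection{Network architecture and learning framework}

Fix a latent scale $\tau\in(0,1]$, a resolution $h\in(0,2]$, a number $L\ge1$ and an integer $J\ge1$. A map \emph{has at most $J$ pieces} on a set if there are $J$ affine maps such that it agrees with one of them at each point of the set. Let $\mathcal F(\tau,h,L,J)$ be the set of triples $(\En,\De,\A)$ in which $\En$ and $\De$ are ReLU networks and the following conditions hold.
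\begin{itemize}
\item[(C1)] \emph{Stability:} $\Lip(\En)\le\tau$, $\Lip(\De)\le L/\tau$ and $\|\A\|\le1$.
\item[(C2)] \emph{Local simplicity:} $\G$ has at most $J$ pieces on each ball $B(\x_i,h)$.
\item[(C3)] \emph{Re-encoding:} $\|\En(\G(\x_i))-\A\En(\x_i)\|\le L\tau h$ for every $i$.
\end{itemize}
These conditions involve the training inputs, but not the targets, the manifold or its chart. Condition (C1) carries accuracy from the sample to the population. A Lipschitz bound on the decoders is also used in the covering step of \cite[Appendix~A]{TWY}. Condition (C2) prevents the predictor from fitting noise below the scale $h$. The local density of linear regions has been studied as a measure of complexity in \cite{HaninRolnick,PatelMontufar}. Condition (C3) asks that a decoded forecast be encoded back to nearly the same latent point.

No limit on the size of the networks is needed. Our results remain true if one imposes any limit that admits the networks of Lemma~\ref{lem:approx}. These have depth $O(\log(4/h))$ and $O(Dh^{-2n})$ nonzero weights, and are in general larger than those in \cite{TWY}.

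By a \emph{minimizer} over a class we mean a measurable estimator in the class whose loss \eqref{eq:loss} is within $1/N$ of the infimum. Global minimizers are a special case.

\subsection{The latent scale}

Replacing $(\En,\De)$ by $(t\En,\De(\cdot/t))$ multiplies the third term of \eqref{eq:loss} by $t^2$ and leaves the others unchanged. Training at scale $\tau$ is therefore the same as training at scale one with weight $\tau^2$ on latent consistency. For the same reason, a small latent loss means little unless the scale is taken into account. We shall therefore also bound
\begin{equation}\label{eq:risk}
\mathcal R(\En,\De,\A):=\|\g_1\|_\mu^2+\|\g_2\|_\mu^2+\tau^{-2}\|\g_3\|_\mu^2 .
\end{equation}
This is the noise-free population loss after rescaling to a $1$-Lipschitz encoder and an $L$-Lipschitz decoder. It cannot be reduced by shrinking $\tau$ and the latent variables together.

\section{Theoretical Analysis}\label{s4}

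We use the two assumptions of \cite{TWY}, except that we require neither smoothness of $\M$ nor a support condition on the noise.

\begin{assumption}\label{a1}
The set $\M$ is compact, and there is a map $\varphi:\M\to[-\Lambda,\Lambda]^n$ that is $C_\varphi$-bi-Lipschitz onto its image. There is a matrix $\A^\star$ with $\|\A^\star\|\le1$ and $\A^\star\varphi(\M)\subset\varphi(\M)$ such that $\F=\varphi^{-1}\circ\A^\star\circ\varphi$.
\end{assumption}

\begin{assumption}\label{a2}
The pairs $(\x_i,\w_i)$ are i.i.d., $\w_i$ is independent of $\x_i$, $\E\w_i=0$, and $\sigma^2:=\E\|\w_i\|^2<\infty$.
\end{assumption}

Throughout we take $N\ge\sigma^2$. This excludes only a range in which the rate $r_N$ of \eqref{eq:new} is larger than one. Our main result is the following.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There are $L_0$ and $J_0$, depending only on $n$ and $C_\varphi$, with the following property. Let $L\ge L_0$, $J\ge J_0$ and $h=\sqrt{r_N}$, and let $\tau\in(0,1]$ satisfy $\tau\sigma\le h$. Then $\mathcal F(\tau,h,L,J)$ is nonempty, and every minimizer $\est$ of \eqref{eq:loss} over it satisfies
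\begin{equation}\label{eq:main}
\E_{\mathcal S}\,\Lpop\est\le\sigma^2+Cr_N,\qquad \E_{\mathcal S}\,\mathcal R\est\le Cr_N .
\end{equation}
Consequently, for every $C_1>1$ and with $t=C_\varphi/\tau$,
\begin{align}
\E_{\mathcal S}\,\Lpop\est&\le C_0N^{-2/\bar n}+C_1\sigma^2,\label{eq:cor1}\\
\E_{\mathcal S}\,\Lpop\bigl(t\widehat\En,\widehat\De(\cdot/t),\widehat\A\bigr)&\le C_0N^{-2/\bar n}+C_1(1+C_\varphi^2)\sigma^2.\label{eq:cor2}
\end{align}
The constant $C$ depends only on $n,\Lambda,C_\varphi,L,J$, and $C_0$ depends in addition on $C_1$.
\end{theorem}

The proof is given in Appendix~\ref{appA}. The second inequality in \eqref{eq:main} shows that the dynamics, the reconstruction and the linear latent relation are all learned consistently at a fixed noise level. The bound \eqref{eq:cor2} shows that the improvement over \eqref{eq:old} persists when the latent variables are returned to the scale of the true chart. If $\sigma$ is unknown, one may take $h=\tau=N^{-1/(n+2)}$. By \eqref{eq:generalh} below, \eqref{eq:main} then holds with $(1+\sigma^2)N^{-2/(n+2)}$ in place of $r_N$.

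The next theorem shows that the better exponent and the independence of $D$ come from (C1) alone. It covers convolutional networks and arbitrary activations, and it needs no knowledge of $\sigma$.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let $\mathcal F$ be any nonrandom class of triples satisfying \textup{(C1)}. Suppose that some member of $\mathcal F$ has $\sup_\M\|\g_j\|\le\varepsilon$ for $j=1,2,3$. Then, for every $C_1>1$, every minimizer of \eqref{eq:loss} over $\mathcal F$ satisfies
\[
\E_{\mathcal S}\,\Lpop\est\le C_0\bigl(N^{-2/\bar n}+\varepsilon^2\bigr)+(C_1+50\tau^2)\sigma^2,
\]
where $C_0$ depends only on $n,\Lambda,C_\varphi,L,C_1$.
\end{theorem}

This is also proved in Appendix~\ref{appA}. Already for $\tau=1/8$, the noise coefficient is smaller than the one in \eqref{eq:old}.

For the lower bounds we use the following \emph{reference setting}. The manifold $\M$ is the unit ball of $\R^n$, identified with a subset of $\R^n\times\{0\}\subset\R^D$, and $\Lambda=1$. The noise is $\w=\sigma\boldsymbol\zeta$, where $\boldsymbol\zeta\in\R^n$ is centered, $\E\|\boldsymbol\zeta\|^2=1$, and $\boldsymbol\zeta$ has a fixed density $p$ with $\sqrt p\in H^1(\R^n)$. Gaussian noise is allowed. So is compactly supported noise, which meets the support condition of \cite{TWY}.

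\begin{theorem}\label{thm3}
In the reference setting, fix $C_\varphi>1$ and a matrix $\A^\star\notin\{\mathbf 0,\mathbf I\}$ with $\|\A^\star\|\le1$. There is $c>0$, depending only on $n,C_\varphi,\A^\star,p$, such that the following holds for all $N\ge1$ and $0\le\sigma^2\le N$. For every estimator $\est$ there are a law $\mu$ and a $C^\infty$ chart $\varphi$ satisfying Assumption~\ref{a1} for which
\[
\E_{\mathcal S}\,\Lpop\est\ge\sigma^2+\E_{\mathcal S}\|\widehat\G-\F\|_\mu^2\ge\sigma^2+c\,r_N .
\]
\end{theorem}

The proof is given in Appendix~\ref{appB}. Both bounds in \eqref{eq:main} are thus optimal, jointly in $N$ and $\sigma$. Taking $\sigma=0$ shows that the exponent $2/\bar n$ in \eqref{eq:cor1} and in Theorem~\ref{thm2} is optimal as well.

We turn to forecasts over $k$ steps. Here we need the orbits to remain in the region covered by the training data.

\begin{assumption}\label{a3}
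There is $\kappa\ge1$ such that $(\F^j)_\#\mu\le\kappa\mu$ for all $j\ge1$.
\end{assumption}

This holds, for example, if $\mu$ has a density bounded above and below with respect to an invariant probability measure.

\begin{theorem}\label{thm4}
\textup{(a)} Under Assumptions~\ref{a1}--\ref{a3}, the estimator of Theorem~\ref{thm1} satisfies, for all $k\ge1$,
\[
\E_{\mathcal S}\bigl\|\widehat\De\circ\widehat\A^k\circ\widehat\En-\F^k\bigr\|_\mu^2\le C\kappa\,k^2r_N,
\]
where $C$ depends only on $n,\Lambda,C_\varphi,L,J$.

\textup{(b)} In the reference setting, fix $n\ge2$, $C_\varphi>1$ and $\kappa>1$. There are $c>0$ and $N_0$, depending only on $n,C_\varphi,\kappa,p$, such that for all $N\ge N_0$, $0\le\sigma\le1$ and $k\ge1$,
\[
\inf_{\widehat\G}\ \sup_{\varphi,\A^\star,\mu}\ \E_{\mathcal S}\|\widehat\G-\F^k\|_\mu^2\ \ge\ c\,\max\Bigl\{r_N,\ \min\Bigl\{1,\frac{k^2r_N}{(\log N)^{2n+4}}\Bigr\}\Bigr\}.
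\]
The infimum is over all estimators of $\F^k$, and the supremum is over all models satisfying Assumptions~\ref{a1} and~\ref{a3}.
\end{theorem}

The proof is given in Appendix~\ref{appC}. The identity map, used as a forecast, has bounded error. The minimax forecasting error is therefore $\min\{1,k^2r_N\}$ up to logarithmic factors, and the LAE attains it for $k\le r_N^{-1/2}$. The factor $k^2$ is not caused by instability, since every $\F^k$ is $C_\varphi^2$-Lipschitz. Indeed, if pairs $(\x,\F^k(\x)+\w)$ were observed, Theorem~\ref{thm1} applied to $\F^k$ would give the error $Cr_N$ for every $k$. The factor is the cost of learning from one-step pairs.

\section{Conclusion}\label{s5}

The minimax population loss of the latent autoencoder is $\sigma^2+\Theta(r_N)$ in every ambient dimension, and it is attained by minimizing the loss of \cite{TWY} over a regularized ReLU class. The same estimator gives multi-step forecasts that are optimal up to logarithmic factors.

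Several questions remain. Our upper bounds use Lipschitz constraints, and we make no claim about unconstrained networks. As in \cite{TWY}, the cost of finding a minimizer is not analyzed. Theorem~\ref{thm4} leaves a logarithmic gap. Its lower bound uses rotations, bi-Lipschitz charts and $\kappa>1$, so it does not cover strictly contracting matrices, smoother charts or exactly invariant sampling.

\appendix

\section{Proofs of Theorems~\ref{thm1} and~\ref{thm2}}\label{appA}

Unless stated otherwise, $C$ denotes a constant depending only on $n,\Lambda,C_\varphi,L$, and also on $J$ where (C2) is used. Comparing volumes in the chart gives two packing bounds. An $h$-separated subset of $\M$ has at most $(1+4aC_\varphi^2)^n$ points in any ball of radius $ah$. For $h\le2$, it has at most $Ch^{-n}$ points in total.

We need three lemmas. The first constructs a good member of the class, using a polyhedral version of McShane's extension formula \cite{McShane} for the encoder.

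\begin{lemma}\label{lem:approx}
Let Assumption~\ref{a1} hold. There are $L_0$ and $J_0$, depending only on $n$ and $C_\varphi$, such that for all $\tau\in(0,1]$ and $h\in(0,2]$ there is a nonrandom ReLU triple $(\widetilde\En,\widetilde\De,\A^\star)$ that belongs to $\mathcal F(\tau,h,L_0,J_0)$ for every choice of inputs in $\M$ and satisfies
\[
\sup_\M\|\widetilde\g_1\|\le L_0h,\qquad \sup_\M\|\widetilde\g_2\|\le L_0h,\qquad \sup_\M\|\widetilde\g_3\|\le L_0\tau h .
\]
The networks have depth $O(\log(4/h))$ and $O(Dh^{-2n})$ nonzero weights.
\end{lemma}

\begin{proof}
\emph{Encoder.} Let $\p_1,\dots,\p_m$ be a maximal $h$-separated subset of $\M$. Define
\[
d_j(\x)=\max\Bigl\{0,\ \max_{j'\ne j}\Bigl(2\Bigl\langle\x-\p_j,\frac{\p_{j'}-\p_j}{\|\p_{j'}-\p_j\|}\Bigr\rangle-\|\p_{j'}-\p_j\|\Bigr)\Bigr\},
\]
and let $\En_0:\R^D\to\R^n$ have coordinates
\[
\En_{0,l}(\x)=\min_j\bigl(\varphi_l(\p_j)+2C_\varphi d_j(\x)\bigr).
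\]
Each $d_j$ is $2$-Lipschitz, with $d_j(\p_j)=0$ and $d_j(\p_i)\ge\|\p_i-\p_j\|$. Hence $\En_0(\p_i)=\varphi(\p_i)$ and $\Lip(\En_0)\le L_1:=4\sqrt n\,C_\varphi$. It follows that $\|\En_0-\varphi\|\le2L_1h$ on $\M$.

To count pieces, take $\x_0\in\M$ and a center $\p_i$ within distance $h$ of it. For $\x\in B(\x_0,h)$, the $i$th term in the minimum is at most $\varphi_l(\p_i)+8C_\varphi h$. The $j$th term is at least
\[
\varphi_l(\p_i)-C_\varphi\|\p_j-\p_i\|+2C_\varphi(\|\p_j-\p_i\|-4h).
\]
A minimizing index therefore has $\|\p_j-\p_i\|\le16h$, and so $\|\x-\p_j\|\le18h$. For such $j$, the term $j'$ in $d_j(\x)$ can be positive only if $\|\p_{j'}-\p_j\|\le36h$. Thus only centers in $B(\p_i,52h)$ matter. By the packing bound, the number of pieces of $\En_0$ on $B(\x_0,h)$ is bounded in terms of $n$ and $C_\varphi$.

\emph{Decoder.} By Kirszbraun's theorem \cite{Kirszbraun}, $\varphi^{-1}$ extends to a $C_\varphi$-Lipschitz map $\phi:\R^n\to\R^D$. Let $Q$ be the smallest cube centered at $0$ that has vertices in $h\mathbb Z^n$ and contains $[-\Lambda,\Lambda]^n$. Let $\De_0$ clip its argument coordinatewise to $Q$ and then apply the piecewise linear interpolant of $\phi$ on the standard triangulation of the grid $h\mathbb Z^n$. On each simplex, every partial derivative of the interpolant is a difference quotient of $\phi$ along a grid edge. Hence $\Lip(\De_0)\le\sqrt n\,C_\varphi$, and $\|\De_0-\phi\|\le\sqrt n\,C_\varphi h$ on $Q$. On any ball of radius $L_1h$, the number of pieces of $\De_0$ is bounded in terms of $n$ and $C_\varphi$.

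\emph{The triple.} Put $\widetilde\En=(\tau/L_1)\En_0$ and $\widetilde\De(\z)=\De_0(L_1\z/\tau)$. Then $\widetilde\G=\De_0\circ\A^\star\circ\En_0$, and (C1) and (C2) hold for suitable $L_0$ and $J_0$. Since $\F=\phi\circ\A^\star\circ\varphi$ and $\varphi\circ\F=\A^\star\varphi$, we have on $\M$
\[
\|\widetilde\g_1\|,\ \|\widetilde\g_2\|\le\sqrt n\,C_\varphi(2L_1+1)h,\qquad\|\widetilde\g_3\|\le4\tau h .
\]
Condition (C3) follows from $\|\widetilde\En\circ\widetilde\G-\A^\star\widetilde\En\|\le\tau\|\widetilde\g_1\|+\|\widetilde\g_3\|$.

Finally, the maximum or minimum of two numbers is computed exactly by a ReLU network of constant size. The encoder combines at most $m^2$ affine functions in binary trees, and $m=O(h^{-n})$. The interpolant is a combination of $O(h^{-n})$ translated and dilated copies of the nodal function $(1-\max\{0,z_1,\dots,z_n\}+\min\{0,z_1,\dots,z_n\})_+$, as in \cite{Yarotsky}. This gives the stated sizes.
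\end{proof}

The second lemma replaces the covering argument. Its proof uses a dyadic coupling, as in \cite{DSS,FG}, in which each sample point may receive twice its own mass.

\begin{lemma}\label{lem:transfer}
Under Assumptions~\ref{a1} and~\ref{a2}, there is a random variable $\Delta_N\ge0$ with $\E\Delta_N\le CN^{-2/\bar n}$ such that every Lipschitz map $f$ from $\M$ to a Euclidean space satisfies
\[
\|f\|_\mu^2\le4\|f\|_N^2+\Lip(f)^2\Delta_N .
\]
\end{lemma}

\begin{proof}
Let $\mu_N$ be the empirical law of the inputs. Pull back the $j$th dyadic partition of $[-\Lambda,\Lambda]^n$ by $\varphi$. This gives a partition $\mathcal Q_j$ of $\M$ into $2^{nj}$ possibly empty cells of diameter at most $C2^{-j}$. Put $j_0=\lceil n^{-1}\log_2N\rceil$.

For $j=j_0,j_0-1,\dots,0$, match within each $Q\in\mathcal Q_j$ as much as possible of the still unmatched mass of $\mu$ with the still unmatched mass of $2\mu_N$. After level $j$, the unmatched mass of $\mu$ is
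\[
U_j=\sum_{Q\in\mathcal Q_j}(\mu(Q)-2\mu_N(Q))_+ ,
\]
and $U_0=0$. We obtain a measure $\pi$ on $\M\times\M$ whose first marginal is $\mu$ and whose second marginal is at most $2\mu_N$. At most $U_j$ of its mass is matched at level $j-1$, so
\[
2\int\|\x-\x'\|^2d\pi\le\Delta_N:=C\Bigl(4^{-j_0}+\sum_{j=1}^{j_0}4^{-j}U_j\Bigr).
\]
Integrating $\|f(\x)\|^2\le2\|f(\x')\|^2+2\Lip(f)^2\|\x-\x'\|^2$ against $\pi$ gives the asserted inequality.

It remains to bound $\E\Delta_N$. Put $t_Q=N\mu(Q)$. The Chernoff bound $\mathbb P(\mu_N(Q)<\mu(Q)/2)\le e^{-t_Q/8}$ yields
\[
\E U_j\le\frac1N\sum_{Q\in\mathcal Q_j}t_Qe^{-t_Q/8}\le\frac{C2^{nj}}N .
\]
For $n\ne2$, summing the geometric series gives $\E\Delta_N\le CN^{-2/\bar n}$. For $n=2$, let $\gamma(t)=t/(1+t)$ and $\Gamma_j=4^{-j}\sum_{Q\in\mathcal Q_j}\gamma(t_Q)\in[0,1]$. Concavity gives $\Gamma_{j+1}\le4^{-j}\sum_{Q\in\mathcal Q_j}\gamma(t_Q/4)$. Moreover,
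\[
te^{-t/8}\le C\frac{3t}{(1+t)(4+t)}=C\bigl(\gamma(t)-\gamma(t/4)\bigr).
\]
Therefore $\sum_j4^{-j}\E U_j\le CN^{-1}\sum_j(\Gamma_j-\Gamma_{j+1})\le C/N$.
\end{proof}

The third lemma bounds the correlation between the noise and a predictor on one small ball. Below, $\varsigma_i$ and $\varsigma_{il}$ are independent uniform signs. We use two published results.
\begin{itemize}
\item \emph{Max--min representation} \cite{Ovchinnikov}. A continuous piecewise affine real function on a closed convex domain, with affine components $l_1,\dots,l_J$, equals $\max_{I\in\mathcal I}\min_{j\in I}l_j$ for some family $\mathcal I$ of subsets of $\{1,\dots,J\}$.
\item \emph{Vector contraction} \cite{Maurer}. Let $\psi_i$ be real functions and $\boldsymbol\phi_i$ be $\R^q$-valued functions on a countable set, with $|\psi_i(\vartheta)-\psi_i(\vartheta')|\le\|\boldsymbol\phi_i(\vartheta)-\boldsymbol\phi_i(\vartheta')\|$. Then $\E\sup_\vartheta\sum_i\varsigma_i\psi_i(\vartheta)\le\sqrt2\,\E\sup_\vartheta\sum_{i,l}\varsigma_{il}\phi_{i,l}(\vartheta)$.
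\end{itemize}

\begin{lemma}\label{lem:local}
Fix finitely many points $\x_i\in B(\bc,h)$ and vectors $\w_i\in\R^D$. Let $\G$ range over the predictors of all ReLU triples that satisfy \textup{(C1)} and for which $\G$ has at most $J$ pieces on $B(\bc,h)$. Then
\[
\E_\varsigma\sup_\G\sum_i\varsigma_i\langle\w_i,\G(\x_i)-\G(\bc)\rangle\le C_{n,J}\,Lh\,V,\qquad V:=\Bigl(\sum_i\|\w_i\|^2\Bigr)^{1/2},
\]
where $C_{n,J}$ depends only on $n$ and $J$.
\end{lemma}

\begin{proof}
After translating and rescaling, we may assume that the ball is $B(0,1)$, that $\G(0)=0$, and that $\Lip(\G)\le1$. Discard the pieces that agree with $\G$ only on a subset of the ball with empty interior. The coincidence sets of the remaining pieces have a closed and dense union, so they still cover the ball. Each remaining piece $\x\mapsto\mathbf U_j\x+\mathbf b_j$ has $\|\mathbf U_j\|\le1$ and $\|\mathbf b_j\|\le2$. Also $\operatorname{rank}\mathbf U_j\le n$, because $\G$ factors through $\R^n$ by piecewise affine maps.

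The image of the ball thus spans a space of dimension at most $J(n+1)$. Expand $\G$ in an orthonormal basis of this space, and apply the max--min representation to each coefficient. This writes $\G$ as a sum of at most $J(n+1)$ maps of the form
\[
\x\mapsto\bv\,\Psi(l_1(\x),\dots,l_J(\x)),\qquad l_j(\x)=\langle\mathbf u_j,\x\rangle+b_j,
\]
with $\|\bv\|\le1$, $\|\mathbf u_j\|\le1$ and $|b_j|\le2$. Here $\Psi$ is one of at most $2^{2^J}$ max--min functions. The supremum for each $\Psi$ is nonnegative, so it suffices to treat one summand with $\Psi$ fixed.

Let $\vartheta=(\bv,l_1,\dots,l_J)$ range over a countable dense set, and put
\begin{align*}
\psi_i(\vartheta)&=\langle\w_i,\bv\rangle\,\Psi(l_1(\x_i),\dots,l_J(\x_i)),\\
\boldsymbol\phi_i(\vartheta)&=\sqrt{10}\,\bigl(\langle\w_i,\bv\rangle,\ \|\w_i\|l_1(\x_i),\dots,\|\w_i\|l_J(\x_i)\bigr).
\end{align*}
The function $\Psi$ is $1$-Lipschitz for the maximum norm, and its values here are at most $3$ in modulus. The hypothesis of vector contraction therefore holds. By the Cauchy--Schwarz inequality,
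\[
\E\sup_\bv\sum_i\varsigma_i\langle\w_i,\bv\rangle\le V,\qquad\E\sup_{l_j}\sum_i\varsigma_i\|\w_i\|l_j(\x_i)\le3V .
\]
Summing over the $J+1$ coordinates of $\boldsymbol\phi_i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Assumption~\ref{a2} and Minkowski's inequality, every triple with $\|\A\|\le1$ satisfies
\begin{equation}\label{eq:pop}
\Lpop\le\sigma^2+\|\g_1\|_\mu^2+\|\g_2\|_\mu^2+\bigl(\|\g_3\|_\mu+\Lip(\En)\sigma\bigr)^2 .
\end{equation}
From now on, $\g_1,\g_2,\g_3$ are the residuals of the minimizer. Since $\Lip(\F)\le C_\varphi^2$, condition (C1) shows that $\g_1$, $\g_2$ and $\g_3/\tau$ are $C$-Lipschitz on $\M$. We first allow any $h\in(0,2]$ and $\tau\in(0,1]$. In Steps 1 and 2, expectations are conditional on the inputs, so the class is fixed.

\emph{Step 1: the basic inequality.} Suppose that the class contains a nonrandom triple whose three residuals are bounded by $\varepsilon$. The expected empirical loss of that triple is at most $\sigma^2+4\varepsilon^2+2\tau^2\sigma^2$. Define
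\[
Z=\frac1N\sum_i\|\widehat\A\widehat\En(\x_i)-\widehat\En(\x_i^+)\|^2,\qquad T=\tfrac12\|\g_1\|_N^2+\|\g_2\|_N^2+Z .
\]
Expanding the prediction term gives
\[
T=\Lemp\est-\|\w\|_N^2+2\langle\w,\g_1\rangle_N-\tfrac12\|\g_1\|_N^2 .
\]
Choose a maximal $h$-separated subset of the inputs, and assign every input to a chosen center within distance $h$. This splits the indices into groups $I_1,\dots,I_m$ with $m\le Ch^{-n}$. For a map $f$, let $f^\circ$ be the array whose $i$th entry is the value of $f$ at the center assigned to $\x_i$. Let $\Pi$ be the orthogonal projection that averages an array within each group. Then $\E\|\Pi\w\|_N^2=\sigma^2m/N$ and $\|\g_1-\g_1^\circ\|_N\le Ch$. Hence
\[
2\langle\w,\g_1^\circ\rangle_N=2\langle\Pi\w,\g_1^\circ\rangle_N\le\tfrac12\|\g_1\|_N^2+3\|\Pi\w\|_N^2+Ch^2 .
\]
Comparing the minimizer with the fixed triple, we obtain
\begin{equation}\label{eq:basic}
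\E T\le\frac1N+4\varepsilon^2+2\tau^2\sigma^2+C\Bigl(h^2+\frac{\sigma^2}{Nh^n}\Bigr)+2\,\E\langle\w,\g_1-\g_1^\circ\rangle_N .
\end{equation}
Of the three conditions on the class, this step used only (C1).

\emph{Step 2: fluctuations within groups.} The term $\langle\w,\F-\F^\circ\rangle_N$ has mean zero. To bound $\langle\w,\widehat\G-\widehat\G^\circ\rangle_N$, take the supremum over the class in each group. Symmetrization, (C2) and Lemma~\ref{lem:local} give
\[
\E\langle\w,\g_1-\g_1^\circ\rangle_N\le\frac{Ch}N\sum_{a=1}^m\E\Bigl(\sum_{i\in I_a}\|\w_i\|^2\Bigr)^{1/2}\le Ch\sigma\sqrt{\frac mN}\le C\Bigl(h^2+\frac{\sigma^2}{Nh^n}\Bigr).
\]

\emph{Step 3: passage to the population.} By Lemma~\ref{lem:approx}, the class is nonempty and we may take $\varepsilon=L_0h$. By (C1) and (C3),
\[
\|\g_3(\x_i)\|\le\|\widehat\A\widehat\En(\x_i)-\widehat\En(\widehat\G(\x_i))\|+\tau\|\g_1(\x_i)\|\le\tau\bigl(Lh+\|\g_1(\x_i)\|\bigr).
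\]
Apply Lemma~\ref{lem:transfer} to $(\g_1,\g_2,\g_3/\tau)$, use Steps 1 and 2, and average over the inputs. This gives
\begin{equation}\label{eq:generalh}
\E_{\mathcal S}\,\mathcal R\est\le C\Bigl(N^{-2/\bar n}+h^2+\frac{\sigma^2}{Nh^n}+\tau^2\sigma^2\Bigr).
\end{equation}
For $h=\sqrt{r_N}$ we have $h\le\sqrt2$ and $h^{n+2}\ge\sigma^2/N$. If also $\tau\sigma\le h$, the right side is at most $Cr_N$. Together with \eqref{eq:pop}, this proves \eqref{eq:main}.

For every $\delta>0$, the weighted arithmetic--geometric mean inequality gives
\[
(\sigma^2/N)^{\frac2{n+2}}=(\delta\sigma^2)^{\frac2{n+2}}\bigl((\delta N)^{-2/n}\bigr)^{\frac n{n+2}}\le\delta\sigma^2+(\delta N)^{-2/n}.
\]
Taking $\delta$ small proves \eqref{eq:cor1}. For the rescaled triple, the last term of \eqref{eq:pop} is at most
\[
C_\varphi^2\bigl(\tau^{-1}\|\g_3\|_\mu+\sigma\bigr)^2\le C_1C_\varphi^2\sigma^2+\frac{C_1}{C_1-1}\,C_\varphi^2\,\mathcal R\est ,
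\]
and \eqref{eq:cor2} follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We keep the notation above, with $h$ now a parameter of the proof only. By (C1), $\|\g_3\|_N^2\le2Z+2\tau^2\|\w\|_N^2$. Hence \eqref{eq:pop} and Lemma~\ref{lem:transfer} give
\[
\E_{\mathcal S}\,\Lpop\est\le\sigma^2+18\tau^2\sigma^2+16\,\E T+CN^{-2/\bar n}.
\]
By the Cauchy--Schwarz inequality, the last term of \eqref{eq:basic} is at most $Ch\sigma\le\delta\sigma^2+Ch^2/\delta$ for every $\delta\in(0,1)$. Thus
\[
\E_{\mathcal S}\,\Lpop\est\le(1+50\tau^2+16\delta)\sigma^2+C\Bigl(N^{-2/\bar n}+\varepsilon^2+\frac{h^2}\delta+\frac{\sigma^2}{Nh^n}\Bigr),
\]
with $C$ independent of $\delta$. Take $h=\min\{1,(\delta N)^{-1/n}\}$. If $\delta N\ge1$, then $\sigma^2/(Nh^n)=\delta\sigma^2$. Otherwise $\sigma^2/(Nh^n)\le1\le(\delta N)^{-2/\bar n}$. Choosing $\delta$ with $(16+C)\delta\le C_1-1$ finishes the proof.
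\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{appB}

In this appendix and the next we work in the reference setting. Constants may depend on the quantities fixed in the theorem being proved, but not on $N,\sigma,D$ or $k$. Put
\[
s_N=\max\bigl\{N^{-1/n},(\sigma^2/N)^{1/(n+2)}\bigr\}\le1 .
\]
For $n\ge2$ we have $s_N^2\le r_N\le2s_N^2$. With the convention $s^2/0=\infty$,
\begin{equation}\label{eq:scale}
Ns^n\min\{1,s^2/\sigma^2\}\le c_1^n\qquad\text{whenever }0<s\le c_1s_N\text{ and }c_1\le1 .
\end{equation}
Let $d_{\mathrm H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\TV\le d_{\mathrm H}$ and that $d_{\mathrm H}^2$ is subadditive over products \cite[Section~2.4]{Tsybakov}. Since $\sqrt p\in H^1$,
\begin{equation}\label{eq:hell}
d_{\mathrm H}^2\bigl(\mathrm{Law}(\z+\w),\mathrm{Law}(\z'+\w)\bigr)\le C\min\{1,s^2/\sigma^2\}\qquad\text{if }\|\z-\z'\|\le s,\ s>0 .
\end{equation}

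For $0<\alpha\le1/2$, call $f:\R^n\to\R^n$ an \emph{$\alpha$-map} if $\Lip(f-\id)\le\alpha$. By the contraction principle, an $\alpha$-map is a $\beta$-bi-Lipschitz bijection, where $\beta:=(1-\alpha)^{-1}$. A map is \emph{supported} in a set if it is the identity outside that set. A bijection maps any set in which it is supported onto itself.

\begin{lemma}\label{lem:cube}
Fix $\alpha\in(0,1/2]$, $c_0>0$ and a closed cube $U$ in the open unit ball. Suppose that $(\A^\star)^kU\cap U=\emptyset$ and that $\|(\A^\star)^k\bv\|\ge c_0$ for a unit vector $\bv$. Suppose also that either
\begin{itemize}
\item[\textup{(i)}] $k=1$ and $\mu$ is uniform on $U$, or
\item[\textup{(ii)}] $\A^\star$ is orthogonal and $\mu$ is uniform on $\M$.
\end{itemize}
Then, for every estimator $\widehat\G$, some $C^\infty$ $\alpha$-map $\varphi$ supported in $U$ gives $\E_{\mathcal S}\|\widehat\G-\F^k\|_\mu^2\ge cs_N^2$. The constant $c>0$ depends only on $n,\alpha,c_0,U,p$.
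\end{lemma}

\begin{proof}
We take the edges of $U$ as coordinate directions. Split $U$ into $m\asymp s^{-n}$ cubes $U_j$ with centers $\bc_j$ and side $s\in[c_1s_N/2,c_1s_N]$, where $c_1$ is a small constant. Fix a smooth $1$-Lipschitz function $\psi$ with compact support in $(-1/2,1/2)^n$ and $\psi(0)>0$. For $\omega\in\{0,1\}^m$, put
\[
\varphi_\omega(\x)=\x+\alpha s\sum_j\omega_j\psi\Bigl(\frac{\x-\bc_j}s\Bigr)\bv,\qquad\F_\omega=\varphi_\omega^{-1}\circ\A^\star\circ\varphi_\omega .
\]
Each $\varphi_\omega$ is an $\alpha$-map that preserves $\M$ and every $U_j$. On $U$ we therefore have $\F_\omega^k=(\A^\star)^k\varphi_\omega$. The restriction of this map to $U_j$ depends only on $\omega_j$, and its two versions are at squared $L^2(\mu)$ distance at least $cs^{n+2}$.

Flipping $\omega_j$ changes $\F_\omega$ by at most $Cs$, and only on $U_j\cup\{\x:\A^\star\varphi_\omega(\x)\in U_j\}$. In both cases (i) and (ii), this set has $\mu$-measure at most $Cs^n$. By \eqref{eq:scale} and \eqref{eq:hell}, the two laws of $\mathcal S$ are within total variation distance $1/2$ when $c_1$ is small. Under this condition, Assouad's lemma \cite[Theorem~2.12]{Tsybakov} states that every estimator of $\omega$ has expected Hamming error at least $m/4$ for some $\omega$. Apply it to the estimator that selects, on each $U_j$, the version closest to $\widehat\G$. This gives a risk of at least $cms^{n+2}\ge c's_N^2$.
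\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The prediction term of $\Lpop$ equals $\sigma^2+\|\widehat\G-\F\|_\mu^2$, and the other terms are nonnegative. This proves the first inequality.

Since $\A^\star\ne\mathbf I$, some point $\z_0$ of the open unit ball is not fixed by $\A^\star$. A small cube $U$ centered at $\z_0$ satisfies $\A^\star U\cap U=\emptyset$. Since $\A^\star\ne\mathbf0$, there is a unit vector $\bv$ with $\A^\star\bv\ne0$. Choose $\alpha$ so that $\beta\le C_\varphi$. Lemma~\ref{lem:cube}(i) gives the lower bound $cs_N^2$, which proves the theorem for $n\ge2$.

For $n=1$ we also need the lower bound $c/N$. Use the two charts from the proof of Lemma~\ref{lem:cube} with $U$ left undivided, and let $\mu=(1-\frac1{2N})\delta_0+\frac1{2N}\delta_{\z_0}$. Since $0\notin U$, both dynamics fix $0$, while their values at $\z_0$ differ by a fixed positive amount. With probability at least $1/2$, no input equals $\z_0$, and on this event the two samples have the same law. The average of the two risks is therefore at least $c/N$.
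\end{proof}

\section{Proof of Theorem~\ref{thm4}}\label{appC}

For the lower bound we construct two families of systems whose latent matrices are slightly different rotations and whose samples are almost indistinguishable. Conjugating rotations near a periodic one is in the spirit of Anosov and Katok \cite{AnosovKatok}. We first concentrate the difference between the two rotations in small balls. We then spread the action in each ball over several time steps, so that it is switched on or off by a parity.

Fix $\alpha\in(0,1/2]$ with $\beta^{11}\le C_\varphi$ and $\beta^{22n}<\kappa$. For small constants $c_1,c_2\in(0,1]$ chosen below, set
\begin{gather*}
\ell=\lceil2\log_2N\rceil,\qquad H=c_1s_N,\qquad u=\frac{\alpha H}{6\ell},\qquad s=\frac{\alpha u}{40},\\
W=4\ell+4,\qquad M=\bigl\lceil(2W+1)(1+4H/s)^n\bigr\rceil+1,\qquad\theta_N=\frac{c_2s}M .
\end{gather*}
Then $M\asymp\ell^{n+1}$ and
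\begin{equation}\label{eq:theta}
\theta_N^2\asymp r_N(\log N)^{-(2n+4)} .
\end{equation}
Since $\sigma\le1$, we have $H\le N^{-1/(n+2)}$. Thus $MH\to0$ and $H\log N\to0$, uniformly in $\sigma$. We assume throughout that $N$ is large.

Let $R_t$ be the rotation by the angle $t$ in the first two coordinates, and put $R=R_{2\pi/M}$. Let $\T_r$ be the closed $r$-neighborhood in $\R^n$ of the circle of radius $1/2$ about $0$ in that coordinate plane. Products of maps denote compositions.

We use the following \emph{gluing} fact. Take countably many disjoint closed balls, and on each a $K$-bi-Lipschitz bijection of the ball that fixes its boundary pointwise. The map that equals these bijections on the balls and the identity elsewhere is then a $K$-bi-Lipschitz bijection of $\R^n$. For finitely many balls, this follows by cutting a segment at the boundary spheres, for the map and for its inverse. The general case follows by taking pointwise limits.

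\begin{lemma}\label{lem:localize}
Let $c_2$ be small enough, depending on $n$ and $\alpha$, and let $0<\theta\le\theta_N$. There are a finite set $Y\subset\T_{0.3}$ and an $\alpha$-map $\Phi$, supported in $\T_{0.4}$ and with $\sup\|\Phi-\id\|\le H$, such that:
\begin{itemize}
\item[\textup{(i)}] the balls $B_{\y,j}:=B(R^j\y,H)$, for $\y\in Y$ and $0\le j\le W$, are pairwise disjoint;
\item[\textup{(ii)}] $\Phi^{-1}RR_\theta\Phi(\x)=R\x$ whenever $\x\in\T_{0.3}$ and $\operatorname{dist}(\x,Y)\ge2s$.
\end{itemize}
\end{lemma}

\begin{proof}
Distinct points of an $R$-orbit in $\T_{0.3}$ are at distance at least $c/M>4H$. Let $\overline Y$ be a maximal $R$-invariant $s$-separated subset of $\T_{0.3}$. Every point of $\T_{0.3}$ is within distance $s$ of $\overline Y$, because otherwise its orbit could be added.

We form $Y$ by choosing one point from each orbit in $\overline Y$, one orbit at a time. By a volume comparison, at most $(1+4H/s)^n$ other orbits come within distance $2H$ of a given orbit $O$. Suppose that $\y'$ has already been chosen from one of them. Exactly one point $\y''\in O$ lies within distance $2H$ of $\y'$. A choice $\y\in O$ then conflicts with $\y'$ in (i) only if $R^j\y=\y''$ for some $|j|\le W$. In total, at most $(2W+1)(1+4H/s)^n<M$ points of $O$ are excluded, so a choice is always available. This proves (i).

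Put $\psi_\y(\x)=(2-\|\x-\y\|/s)_+$, and define
\[
\eta=\frac{\sum_{\y\in Y}\psi_\y}{\max\{1,\sum_{\y\in\overline Y}\psi_\y\}},\qquad b=-\sum_{j=0}^{M-1}j\,\eta\circ R^j,\qquad\Phi(\x)=R_{\theta b(\x)}\x .
\]
The denominator of $\eta$ is $R$-invariant, and the sum inside it is at least one on $\T_{0.3}$. Hence $\sum_{j=0}^{M-1}\eta\circ R^j\le1$, with equality on $\T_{0.3}$. Shifting the summation index gives
\begin{equation}\label{eq:cocycle}
b(R\x)=b(\x)+1-M\eta(\x),\qquad\x\in\T_{0.3}.
\end{equation}
The function $b$ vanishes outside $\T_{0.4}$, and $|b|\le M$. The supports of the functions $\psi_\y$, $\y\in\overline Y$, have overlap bounded in terms of $n$, so $\Lip(b)\le C_nM/s$. It follows that $\Lip(\Phi-\id)\le C_n\theta M/s\le\alpha$ for small $c_2$, and that $\|\Phi-\id\|\le\theta M\le H$. For $\x$ as in (ii) we have $\eta(\x)=0$, and \eqref{eq:cocycle} gives $\Phi(R\x)=RR_\theta\Phi(\x)$.
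\end{proof}

The next lemma combines two known devices. One is the infinite repetition argument that writes a compactly supported homeomorphism as a commutator \cite{Anderson,Mather}. The other is the sharing of a secret bit as the parity of random bits.

\begin{lemma}\label{lem:word}
Let $g$ be a $\beta^2$-bi-Lipschitz bijection of $\R^n$ supported in $B(\y,2s)$. For every $\xi\in\{0,1\}^\ell$ there are homeomorphisms $q_0,\dots,q_{W-1}$, supported in $B(\y,H)$, with the following properties.
\begin{itemize}
\item[\textup{(i)}] The product $q_{W-1}\cdots q_0$ equals $g$ if $\sum_i\xi_i$ is even, and equals $\id$ if $\sum_i\xi_i$ is odd.
\item[\textup{(ii)}] Every product $q_{W-1}\cdots q_j$ is $\beta^{10}$-bi-Lipschitz.
\item[\textup{(iii)}] Each $q_j$ depends on at most one coordinate of $\xi$, and each coordinate affects four of the $q_j$. Flipping it changes each of these four maps by at most $3u$ at every point.
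\end{itemize}
\end{lemma}

\begin{proof}
We may take $\y=0$. Put $B=B(0,2s)$ and $\chi(t)=\min\{1,(2-t)_+\}$. Choose $\p$ with $\|\p\|=8s/\alpha$, and define
\[
a(\x)=\x-\frac\alpha2\,\chi\Bigl(\frac{\|\x-\p\|}{2\|\p\|}\Bigr)(\x-\p).
\]
Since $0\le\chi\le1$ and $|(t\chi(t))'|\le2$, this is an $\alpha$-map. It is supported in $B(\p,4\|\p\|)\subset B(0,u)$. On $B(\p,2\|\p\|)\supset B$, it is the homothety with center $\p$ and ratio $\lambda=1-\alpha/2$. The balls $a^j(B)$, $j\ge0$, are disjoint, because $\lambda(\|\p\|+2s)<\|\p\|-2s$.

On $a^j(B)$, the map $a^jga^{-j}$ is a rescaled copy of $g$. Gluing these maps over $j\ge0$ gives a $\beta^2$-bi-Lipschitz bijection $f$ supported in $B(0,u)$. The map $afa^{-1}$ is the same gluing over $j\ge1$. Thus $f=g\,afa^{-1}$, that is,
\begin{equation}\label{eq:comm}
g=f\,a\,f^{-1}a^{-1}.
\end{equation}

Now let $S(\x)=\x+3u\,\chi(2\|\x\|/H)\,\mathbf e_1$. This is an $(\alpha/\ell)$-map supported in $B(0,H)$. For $0\le t\le\ell$, the iterate $S^t$ is $\beta$-bi-Lipschitz, because $(1-\alpha/\ell)^\ell\ge1-\alpha$. It acts on $B(0,u)$ as the translation by $3ut\,\mathbf e_1$, because $3u\ell\le H/2$. Let $\bar a$ be obtained by gluing translated copies of $a$ on the balls $B(3ut\,\mathbf e_1,u)\subset B(0,H)$, for the even integers $t\in[0,\ell]$.

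The map $a_t=S^{-t}\bar aS^t$ agrees on $B(0,u)$ with $a$ if $t$ is even, and with the identity if $t$ is odd. Since $f$ is supported in $B(0,u)$, the conjugate $a_tf^{-1}a_t^{-1}$ equals $af^{-1}a^{-1}$ in the first case and $f^{-1}$ in the second. By \eqref{eq:comm},
\[
f\,S^{-t}\,\bar a\,S^t\,f^{-1}\,S^{-t}\,\bar a^{-1}\,S^t=\begin{cases}g,&t\text{ even},\\ \id,&t\text{ odd}.\end{cases}
\]
Take $t=\sum_i\xi_i$, and write each $S^{\pm t}$ as $S^{\pm\xi_\ell}\cdots S^{\pm\xi_1}$. The left side becomes a product of $4\ell+4$ factors, which we call $q_0,\dots,q_{W-1}$ from right to left. This gives (i) and (iii). In any product of consecutive factors, the four blocks of shifts contribute at most $\beta^4$ to the bi-Lipschitz constant. The maps $\bar a^{\pm1}$ contribute at most $\beta^2$, and the maps $f^{\pm1}$ at most $\beta^4$. This gives (ii).
\end{proof}

\begin{lemma}\label{lem:priors}
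Let $c_1$ be small enough, and let $0<\theta\le\theta_N$. There are a law $\mu$ on $\M$ with $\mu(\T_{0.2})\ge1/2$ and two finitely supported priors on charts $\varphi$ with the following properties. Pair the first prior with $\A^\star=R$ and the second with $\A^\star=RR_\theta$. Then all resulting models satisfy Assumptions~\ref{a1} and~\ref{a3}, and $\sup\|\varphi^{\pm1}-\id\|\le3H$. The two mixture laws of $\mathcal S$ are within total variation distance $C/N$.
\end{lemma}

\begin{proof}
\emph{Step 1: the charts.} Take $Y$ and $\Phi$ from Lemma~\ref{lem:localize}, and put
\[
\F_0=R,\qquad\F_1=\Phi^{-1}RR_\theta\Phi .
\]
Let $Y_0$ consist of the points $\y\in Y$ for which $B(\y,2s)$ meets $\T_{0.2}$. For $\y\in Y_0$, all the balls $B_{\y,j}$ lie in $\T_{0.3}$. By Lemma~\ref{lem:localize}, $\F_1=R$ on $B_{\y,j}$ for $1\le j\le W$, and also on $B_{\y,0}$ outside the interior of $B(\y,2s)$. The $\beta^2$-bi-Lipschitz homeomorphism $R^{-1}\F_1$ fixes the boundary of $B(\y,2s)$ pointwise, and hence preserves this ball. Let $g_\y$ be its restriction to the ball, extended by the identity. By gluing, $g_\y$ is $\beta^2$-bi-Lipschitz.

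Draw $\xi_\y\in\{0,1\}^\ell$ independently for $\y\in Y_0$. Under the prior $\nu=0$, each $\xi_\y$ is uniform among the strings of odd parity. Under the prior $\nu=1$, it is uniform among those of even parity. Let $q_{\y,j}$ be the maps of Lemma~\ref{lem:word} for $g_\y$ and $\xi_\y$. The same $g_\y$ is used under both priors. Put $Q_{\y,j}=q_{\y,W-1}\cdots q_{\y,j}$ and $Q_{\y,W}=\id$. By Lemma~\ref{lem:word}(i), under the prior $\nu$,
\begin{equation}\label{eq:base}
\F_\nu=RQ_{\y,0}\ \text{ on }B_{\y,0},\qquad\F_\nu=R\ \text{ on }B_{\y,j}\quad(1\le j\le W).
\end{equation}
Let $\Theta$ equal $R^jQ_{\y,j}R^{-j}$ on $B_{\y,j}$, for $\y\in Y_0$ and $1\le j\le W$, and the identity elsewhere. By gluing, $\Theta$ is $\beta^{10}$-bi-Lipschitz, and it moves points by at most $2H$.

Take $\varphi=\Theta$ if $\nu=0$, and $\varphi=\Phi\Theta$ if $\nu=1$. This chart is $\beta^{11}$-bi-Lipschitz and is supported in $\T_{0.4}\subset\M$. It and its inverse move points by at most $3H$. Assumption~\ref{a1} holds, with $\F=\Theta^{-1}\F_\nu\Theta$.

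\emph{Step 2: the observed dynamics.} We claim that, under either prior,
\begin{equation}\label{eq:observed}
\F(\x)=\begin{cases}R^{j+1}q_{\y,j}R^{-j}\x,&\x\in B_{\y,j},\ \y\in Y_0,\ 0\le j<W,\\ R\x,&\text{for all other }\x\in\T_{0.2}.\end{cases}
\end{equation}
On $B_{\y,j}$ with $0\le j<W$, \eqref{eq:base} gives $\F_\nu\Theta=R^{j+1}Q_{\y,j}R^{-j}$, with image $B_{\y,j+1}$. On that image, $\Theta^{-1}=R^{j+1}Q_{\y,j+1}^{-1}R^{-j-1}$. Since $Q_{\y,j+1}^{-1}Q_{\y,j}=q_{\y,j}$, the first case follows.

For any other $\x\in\T_{0.2}$ we have $\Theta(\x)=\x$. Also $\operatorname{dist}(\x,Y)\ge2s$ by the definition of $Y_0$, so $\F_\nu(\x)=R\x$. The point $R\x$ lies in none of the balls $B_{\y,j}$ with $\y\in Y_0$ and $1\le j\le W$, and so it is fixed by $\Theta^{-1}$. This proves \eqref{eq:observed}. The right side of \eqref{eq:observed} is the same function of the bits under both priors.

\emph{Step 3: the sampling law.} Let $\mu$ have density proportional to
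\[
\exp\bigl(-20\log N\cdot\operatorname{dist}(\x,\T_{0.1})\bigr),\qquad\x\in\M .
\]
This density is invariant under every $R_t$ and is at most $1/\operatorname{vol}(\T_{0.1})$. Moreover, $\mu(\M\setminus\T_{0.2})\le CN^{-2}$. The density changes by a factor of at most $N^{60H}$ over a distance $3H$. A change of variables therefore gives $(\varphi^{\pm1})_\#\mu\le\beta^{11n}N^{60H}\mu$. Since $\F^j=\varphi^{-1}(\A^\star)^j\varphi$, we obtain
\[
(\F^j)_\#\mu\le\beta^{22n}N^{120H}\mu\le\kappa\mu
\]
for all $j$ when $N$ is large. Thus Assumption~\ref{a3} holds.

\emph{Step 4: indistinguishability.} The inputs have the same law under both priors. Condition on them, and suppose that they all lie in $\T_{0.2}$. This fails with probability at most $C/N$.

Let $V_{\y,i}$ be the union of the four balls on which \eqref{eq:observed} involves the bit $\xi_{\y,i}$. These sets are disjoint, and each has $\mu$-measure at most $C_nH^n$. Let $N_{\y,i}$ be the number of inputs in $V_{\y,i}$. Let $P_{\y,i}^0$ and $P_{\y,i}^1$ be the joint laws of their targets for the two values of the bit. By \eqref{eq:hell}, Lemma~\ref{lem:word}(iii) and $3u\le H$,
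\[
\TV(P_{\y,i}^0,P_{\y,i}^1)\le(N_{\y,i}\,\delta)^{1/2},\qquad\delta:=C\min\{1,H^2/\sigma^2\}.
\]
Let $P_\y^{\mathrm{even}}$ and $P_\y^{\mathrm{odd}}$ be the two mixture laws of all the targets with inputs in $\bigcup_iV_{\y,i}$. Expanding the tensor product shows that
\[
P_\y^{\mathrm{even}}-P_\y^{\mathrm{odd}}=2^{1-\ell}\bigotimes_{i=1}^\ell\bigl(P_{\y,i}^0-P_{\y,i}^1\bigr),
\]
and hence
\[
\TV(P_\y^{\mathrm{even}},P_\y^{\mathrm{odd}})=\prod_{i=1}^\ell\TV(P_{\y,i}^0,P_{\y,i}^1)\le\prod_{i=1}^\ell(N_{\y,i}\,\delta)^{1/2}.
\]
Because the sets $V_{\y,i}$ are disjoint, $\E\prod_iN_{\y,i}\le\prod_i(N\mu(V_{\y,i}))$. By Jensen's inequality and \eqref{eq:scale},
\[
\E\prod_{i=1}^\ell(N_{\y,i}\,\delta)^{1/2}\le(C_nNH^n\delta)^{\ell/2}\le(Cc_1^n)^{\ell/2}\le2^{-\ell}\le N^{-2}.
\]
Here $C$ depends only on $n$ and $p$, and we have chosen $c_1$ so that $Cc_1^n\le1/4$.

Given the inputs, the blocks of targets belonging to different $\y$ are independent. The remaining targets are independent of these blocks and have the same law under both priors. Finally, $|Y_0|\le CH^{-n}\le CN$ by Lemma~\ref{lem:localize}(i). The total variation distance is therefore at most $C/N+|Y_0|N^{-2}\le C'/N$.
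\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
(a) For the residuals of the minimizer, telescoping gives
\[
\widehat\A^k\widehat\En-\widehat\En\circ\F^k=\sum_{j=0}^{k-1}\widehat\A^{k-1-j}\,\g_3\circ\F^j .
\]
By (C1) and Assumption~\ref{a3},
\[
\|\widehat\De\circ\widehat\A^k\circ\widehat\En-\F^k\|_\mu\le\frac L\tau\sum_{j=0}^{k-1}\|\g_3\circ\F^j\|_\mu+\|\g_2\circ\F^k\|_\mu\le\sqrt\kappa\Bigl(\frac{kL}\tau\|\g_3\|_\mu+\|\g_2\|_\mu\Bigr).
\]
The square of the right side is at most $\kappa(1+k^2L^2)\mathcal R\est$. Now apply Theorem~\ref{thm1}.

(b) First apply Lemma~\ref{lem:cube}(ii) with $\A^\star=R_{\pi/k}$, $\bv=\mathbf e_1$, and a fixed small cube $U$ centered at $\mathbf e_1/2$. Its models satisfy $(\F^j)_\#\mu\le\beta^{2n}\mu\le\kappa\mu$. Since $(\A^\star)^k=R_\pi$, the minimax risk is at least $cr_N$, uniformly in $k$.

Next take the priors of Lemma~\ref{lem:priors} with $\theta=\min\{\theta_N,1/k\}$. Since $k\theta\le1$ and $\mu(\T_{0.2})\ge1/2$, the linear maps $R^k$ and $(RR_\theta)^k$ satisfy
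\[
d:=\|R^k-(RR_\theta)^k\|_\mu\ge ck\theta .
\]
If $d<24H$, then $(k\theta)^2\le Cr_N$, and the first bound already shows that the minimax risk is at least $c(k\theta)^2$.

Suppose that $d\ge24H$. Every model in either prior has $\|\F^k-(\A^\star)^k\|_\mu\le6H$. Given an estimator $\widehat\G$, test between the priors by choosing whichever of $R^k$ and $(RR_\theta)^k$ is closer to $\widehat\G$ in $L^2(\mu)$. Whenever this test errs,
\[
\|\widehat\G-\F^k\|_\mu\ge d/2-6H\ge d/4 .
\]
By Lemma~\ref{lem:priors}, it errs with probability at least $(1-C/N)/2\ge1/4$ under one of the priors. The minimax risk is then at least $d^2/64\ge c(k\theta)^2$.

In both cases the minimax risk is at least $c\max\{r_N,\min\{1,k^2\theta_N^2\}\}$. The claim follows from \eqref{eq:theta}.
\end{proof}

\end{document}
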